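# The Long-Horizon Minimax Regret of Budget-Limited Multi-User Video Streaming, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how well any algorithm can learn in the multi-user video streaming model of Xiong, Qin, Li, Singh and Li (MobiHoc 2022). There are $N$ users, $K$ bitrates, resource levels $0,\dots,M$, a per-frame budget $W$, and buffers of $B$ chunks. One frame brings a user at most $d\le B$ chunks. Channels are unknown, stationary and independent, and the quality-of-experience weights are known and lie in $[0,1]$. For $N\ge4$, $M\le W\le NM/2$ and horizon $T\ge(NKMB)^3$, we prove that the minimax regret against the optimal dynamic policy is
$$\tilde\Theta\Big(\sqrt{NKd\,\min\{NM,\,Wd\}\,T}\Big).$$
The rate depends on the size of a download burst, and not on the number of buffer states. Measuring throughput, with known chunk-size laws, removes exactly the factor $\sqrt K$, up to logarithms. It follows that the prefactor stated for `QA-UCB` can be improved polynomially when bursts are small. When bursts fill the buffer, no algorithm attains that prefactor with a universal constant. Our algorithm takes exponential time, and we show that no polynomial-time learner has polynomially sublinear regret in this model unless NP = RP.

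## KEYWORDS

Minimax regret, lower bounds, restless bandits, playout buffers, video streaming.

## 1 INTRODUCTION

An access point (AP) that streams video to many users must repeatedly decide whom to serve, at which bitrate, and with how much radio resource. It rarely knows the channels in advance. Learning them costs quality of experience (QoE), and the playout buffers carry the effect of each decision into later frames.

Xiong et al. [19] model this task as a restless bandit with multiple actions. A user's state is its buffer level together with the bitrate of its last chunk, and an action is a bitrate together with a resource level. For their index-aware algorithm `QA-UCB` they state, with a proof sketch, the regret bound
$$\tilde O\Big(\sqrt T\big(\sqrt{\log T}+W\sqrt{|\mathcal S||\mathcal A|N}\big)\Big).\tag{1}$$
In our notation, $|\mathcal S|=(B+1)K$ and $|\mathcal A|=K(M+1)$. The small prefactor is one of their main claims, but they give no lower bound. Lower bounds for general Markov decision processes (MDPs) do not fill this gap, because a playout buffer cannot realize arbitrary transitions.

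In this paper, we determine the best possible prefactor within the streaming model. It involves a parameter absent from (1): the largest number $d$ of chunks that one frame can bring a user. Put
$$\Phi:=NKd\,\min\{NM,\,Wd\}.$$

In Section 4 we show that every learner has worst-case regret $\Omega(\sqrt{\Phi T})$, provided that $N\ge4$, $M\le W\le NM/2$ and $T$ exceeds an explicit polynomial. The difficulty is that users, bitrates and resource levels must all be nearly tied, despite a hard budget and finite buffers. We arrange this by letting half of the users absorb any leftover resource at an exactly linear rate.

In Section 5 we match the bound, up to logarithms and a lower-order term, with an exponential-time algorithm. It needs no resets, simulator or mixing assumption. The reason is that one chunk changes a user's total QoE by at most a constant, however large the buffer is.

Finally, Section 6 compares the result with (1), quantifies the value of throughput measurements, and shows that a polynomial-time learner with such regret would imply NP = RP.

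## 2 RELATED WORK

**Video Streaming in Wireless Networks.** The closest work is [19], whose model and regret criterion we use. Hosseini and Panwar [10] gave an earlier restless bandit formulation of streaming. Bhimaraju et al. [7] study bandit learning for smooth playback under a different objective. We know of no earlier matching regret bounds for the model of [19].

**Restless Bandits and Reinforcement Learning.** Scalable guarantees for restless bandits typically compare with an index policy [2] or use a generative model [17, 18]. The recent bounds of Wu et al. [17] for heterogeneous arms also assume uniform mixing and retain an $O(1/\sqrt N)$ gap per arm. Factored MDP algorithms do compete with the optimal policy. Applied to streaming with a reset every $H$ frames, the bound of Chen et al. [8] becomes $\tilde O(N^{3/2}dK\sqrt{HBMT})$ once rewards are put in our units. Our leading term is at most $\tilde O(N\sqrt{dKMT})$, without resets.

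State-space dependence has been removed in other structured problems, including birth–death queues [3] and episodic MDPs with exogenous inputs [16]. Agrawal and Jia [1] bound value differences in inventory control by coupling sample paths, and our Lemma 1 is in that spirit.

**Combinatorial Bandits.** For $d=K=M=1$, our rate is the classical semi-bandit rate $\sqrt{NWT}$ [4, 13]. Our lower bound borrows the change of measure of [5], the division into groups of [4], and the perturbed equal-revenue thresholds of [12]. Our algorithm combines the doubling epochs of [11] with variance-sensitive accounting for triggered observations, as in [14]. Censored resource allocation without buffers is studied in [15]. What is new here is the joint dependence on bursts, resource levels and budget, and the construction that forces it.

## 3 MODEL AND PROBLEM FORMULATION

### 3.1 Video Streaming Model

We restate the model of [19], measuring buffers in chunks. The parameters $N,K,M,W,B$ are positive integers with $M\le W$, and logarithms are natural.

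In each frame, the AP gives user $n$ a bitrate $k\in[K]$ and a level $w\in\{0,\dots,M\}$. The levels must sum to at most $W$. The user has a random throughput $C_n(w)$, and chunks of bitrate $k$ have i.i.d. sizes $Q^{(i)}(k)$. The *download count* is
$$D=\max\{j\le B:\ Q^{(1)}(k)+\dots+Q^{(j)}(k)\le C_n(w)\},$$
with $D=0$ when $w=0$. These laws do not change over time, and all draws are independent given the actions. The *burst size* is a known integer $d\in[B]$ such that $D\le d$ always. The choice $d=B$ imposes no restriction.

A user's state is $(b,\Gamma)$, where $b\in\{0,\dots,B\}$ is the buffer level and the tracker $\Gamma$ is the last bitrate received. The user plays one chunk if $b>0$, which leaves room $\rho(b)=B-(b-1)^+\ge1$. It then receives $X=\min\{D,\rho(b)\}$ chunks. The buffer becomes $(b-1)^++X$, and $\Gamma$ becomes $k$ if $X>0$. (In [19] an empty buffer may accept $B+1$ chunks. We cap this at $B$ so that the state stays in range.)

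The user's QoE in the frame is
$$q_n(k)X-\alpha_n\mathbb 1_{\{b=0\}}-\beta_n|q_n(k)-q_n(\Gamma)|\,\mathbb 1_{\{X>0\}}.\tag{2}$$
Here $q_n$ is nondecreasing, and $q_n(k),\alpha_n,\beta_n\in[0,1]$.

### 3.2 The Learning Problem

Buffers start empty. The learner knows the parameters, the weights in (2) and the horizon $T$. It observes the states and the received counts $X$, but it does not know the download laws.

We describe these laws by their tails. For each of the $J:=NKMd$ *coordinates* $e=(n,k,w,j)$, with $w\ge1$ and $j\in[d]$, let $p_e$ be the probability that $D\ge j$ when user $n$ is given $(k,w)$. A *model* is any $p\in[0,1]^J$ that is nonincreasing in $j$. Coordinate $e$ is *probed* in a frame if user $n$ is given $(k,w)$ and has room at least $j$. A probe reveals $\mathbb 1_{\{D\ge j\}}$.

Let $V_h^p(s)$ be the optimal expected total QoE over $h$ frames from joint state $s$, and let $\gamma(p)=\lim_h V^p_h(s)/h$. Write $\gamma^\star$ for $\gamma$ at the true model. As in [19], the regret is
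$$\Delta(T)=T\gamma^\star-\mathbb E[\text{total QoE in frames }1,\dots,T].$$
Lemma 2 shows that the limit exists, and that $T\gamma^\star$ is within $N(B+1)$ of the finite-horizon optimum.

**Lemma 1.** *Fix one user and a finite sequence of actions and download counts.*

*(a) Changing the initial buffer by one chunk changes the total QoE by at most 1. The same holds for changing the initial tracker.*

*(b) Changing a single download count by one changes the total QoE by at most 3.*

*Proof.* Since $\rho\ge1$, we have $X>0$ exactly when $D>0$. The total smoothness penalty is therefore $\beta_n$ times the total variation of a sequence: $q_n(\Gamma)$, followed by the qualities of the frames with $D>0$. It does not depend on the buffer. It changes by at most 1 if the first term changes, and by at most 2 if a term is inserted. The other terms of (2) do not involve $\Gamma$.

Now run two copies of the user from buffers $b$ and $b+1$.

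- If $b=0$, the copies receive the same number of chunks and merge. Their QoE differs by $\alpha_n$.
- If $b\ge1$ and $D>B-b$, both buffers become $B$. Their QoE differs by $q_n(k)$.
- Otherwise their QoE is equal, and the buffers still differ by one.

This proves (a). For (b), raising $D$ by one has no effect if $D\ge\rho(b)$. Otherwise it adds one chunk worth between 0 and 1, raises the next buffer by one, and raises the smoothness penalty by between 0 and 2. By (a), the total change lies in $[-3,2]$. □

**Lemma 2.** *Let $\tilde p$ and $p$ be any models.*

*(a) The limit $\gamma(\tilde p)$ exists, does not depend on $s$, lies in $[-N,N]$, and is continuous in $\tilde p$. Moreover, $|V_h^{\tilde p}(s)-h\gamma(\tilde p)|\le N(B+1)$.*

*(b) Fix a joint state, a joint action and $h\ge0$. Let $F(D_1,\dots,D_N)$ be the QoE of this frame plus $V_h^{\tilde p}$ at the next state. Then*
$$|\mathbb E_{\tilde p}F-\mathbb E_pF|\le3\sum_{e\text{ probed}}|\tilde p_e-p_e|.$$

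*Proof.* Call a map from past download counts to feasible joint actions a *tree*. From a given initial state, every deterministic Markov policy is a tree. By backward induction, no tree earns more than $V^{\tilde p}_h$. Hence $V^{\tilde p}_h(s)$ is a maximum over finitely many trees. Under a fixed tree, the law of the actions and counts does not depend on $s$.

(a) Let $u_h=\max_sV^{\tilde p}_h(s)$ and $l_h=\min_sV^{\tilde p}_h(s)$. Lemma 1(a), applied to each tree, gives $u_h-l_h\le N(B+1)$. The sequence $u_h$ is subadditive and $l_h$ is superadditive. By Fekete's lemma, $u_h/h$ and $l_h/h$ have a common limit $\gamma$, with $l_h\le h\gamma\le u_h$. The convergence is uniform in $\tilde p$, which gives continuity. Idling earns at least $-Nh$, and at most $N(h+B)$ chunks can be received, so $|\gamma|\le N$.

(b) Lemma 1(b), applied to each continuation tree, shows that $F$ is 3-Lipschitz in each $D_n$. Also, $F$ depends on $D_n$ only through $\min\{D_n,\rho(b_n)\}$. With the other counts fixed, $F$ is thus a constant plus $\sum_{j\le\min\{\rho(b_n),d\}}a_j\mathbb 1_{\{D_n\ge j\}}$, where $|a_j|\le3$. Replacing $\tilde p$ by $p$ one user at a time gives the claim. □

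## 4 LOWER BOUND DESIGN AND ANALYSIS

**Theorem 1.** *Let $N\ge4$, $M\le W\le NM/2$, $d\le B$ and $T\ge\max\{B,\,N(KMd)^3\}$. For every learner there is a streaming instance with*
$$\Delta(T)\ge2^{-32}\sqrt{\Phi T}.$$
*This holds even if the learner sees the untruncated counts $D$. The instance has known deterministic chunk sizes, throughputs that are stochastically nondecreasing in $w$, and $\alpha_n=\beta_n=0$.*

**Remark 1.** The bound has two regimes. If $Wd\le NM$, it has order $d\sqrt{NKWT}$, which is linear in the burst size and independent of the number of levels. If $Wd\ge NM$, it has order $N\sqrt{dKMT}$, which is independent of the budget.

### 4.1 The Hard Instances

Define a price $\lambda$, a top useful level $\ell$, and a number of groups $G$ by
$$\lambda=\tfrac14\min\{d,N/W\},\qquad \ell=\min\{M,\lfloor d/(4\lambda)\rfloor\},\qquad G=\max\{1,\lfloor\lambda W\rfloor\}.$$
Then $\ell\ge1$ and $1/4\le\lambda W\le N/4$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we also have $\lambda\ell\ge\min\{\lambda M,d/8\}$. It follows that
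$$\frac{\lambda W}2\le G\le\min\Big\{4\lambda W,\frac N4\Big\},\qquad \frac18\le\lambda\ell\le\frac d4,\qquad \lambda\ell W\ge\frac{\min\{NM,Wd\}}8.\tag{3}$$

**Bitrates.** A chunk of bitrate $k$ has size $Q_k=1+(k-1)/(Kd)$. For $j\le d$ we have $jQ_K<(j+1)Q_1$. The $Kd$ *thresholds* $jQ_k$, with $j\in[d]$ and $k\in[K]$, are therefore distinct. Every throughput below is either 0 or a threshold, so $D\le d$.

**Steady Users.** The first $N_0=\lceil N/2\rceil$ users are *steady*. We give them two properties.

- **(S1)** An action at level $w$ earns expected QoE at most $\lambda w$.
- **(S2)** In every frame, any integer amount $u\le W$ of resource can be spent on them for expected QoE exactly $\lambda u$.

If $W\le N_0$, put $m=\min\{d,\lfloor N_0/W\rfloor\}$, so that $m\ge\lambda$. Let $C(w)=mQ_K$ for $w\ge1$, and let $q\equiv\lambda/m$. Every service then has $D=m$, which gives (S1). For (S2), form $m$ teams of $W$ users and use the teams in rotation at level 1. A user's buffer is at most 1 on its team's turn, so no download is truncated.

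If $W>N_0$, put $v=\lceil W/N_0\rceil$. Then $v\le M$ and $v\le4W/N\le1/\lambda$. Let $C(w)=Q_K$ with probability $\min\{1,w/v\}$ and $C(w)=0$ otherwise, and let $q\equiv\lambda v$. This gives (S1). A single chunk always fits, and $u$ splits into $N_0$ parts of size at most $v$, which gives (S2).

**Bursty Users.** From the other $\lfloor N/2\rfloor$ users, form $G$ groups of $g=\lfloor\lfloor N/2\rfloor/G\rfloor$ *bursty* users. Any users left over have zero throughput and zero quality. By (3), $g\ge2$ and $gG\ge N/6$.

A *candidate* of a group is a triple $(n,k,w)$ with $n$ in the group, $k\in[K]$ and $\ell/2<w\le\ell$. Each group has $I=gK\lceil\ell/2\rceil\ge2$ candidates, and
$$NK\ell/12\le IG\le NKM.\tag{4}$$
Set
$$\delta=2^{-19}\sqrt{\frac{dIG}{\lambda WT}}.$$
The bound on $T$, together with (4) and $\lambda W\ge1/4$, gives $\delta\le1/(8KMd)$.

Let $\pi_w=\min\{1,\,2\lambda w/((1+\delta)d)\}$. By (3), $\pi_w\le1/2$ for $w\le\ell$, and $\pi_w$ is proportional to $w$ for $w\le\ell+1$. The *base law* of a bursty user is
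$$C(w)=\begin{cases}0&\text{with probability }1-\pi_w,\\ dQ_K&\text{with probability }\pi_w/2,\\ \text{a uniformly random threshold}&\text{with probability }\pi_w/2.\end{cases}$$
Under action $(k,w)$ we have $\mathbb ED=\pi_w\mu_k$, where $\mu_k\in[d/2,d]$ is nonincreasing in $k$. Give every bursty user the quality function $q(k)=d/(2\mu_k)\in[1/2,1]$. Then
$$q(k)\,\mathbb ED=\frac{\pi_wd}2\le\frac{\lambda w}{1+\delta},\qquad\text{with equality for }w\le\ell.\tag{5}$$

**Planting a Candidate.** To plant $(n,k,w)$, we modify only the law of $C_n(w)$. Let
$$\varepsilon=\frac{\delta\pi_w}{(1-\delta)q(k)}\le4\delta\pi_w\le\frac{\pi_w}{2KMd}.$$
For each $j\in[d]$, move mass $\varepsilon$ to $jQ_k$ from the support point just below it. This is possible because every support point, including 0, has mass at least $\pi_w/(2Kd)$ and gives up mass at most once.

The tail probabilities at $Q_k,2Q_k,\dots,dQ_k$ rise by $\varepsilon$, and those at all other thresholds are unchanged. So *the law of $D$ is unchanged at every other bitrate*. Monotonicity in $w$ is preserved, since the base tails at level $w+1$ exceed those at level $w$ by at least $\pi_w/(2w)\ge\varepsilon$.

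For the planted action, $\mathbb ED$ rises by $\varepsilon d$, so
$$q(k)\,\mathbb ED=\frac{\lambda w}{1-\delta}.\tag{6}$$
The law of $D$ changes only by a transfer of mass $\varepsilon$ from $0$ to $d$. After the transfer, both values have probability at least $\pi_w/2$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(\text{base law of }D\,\|\,\text{planted law of }D)\le\frac{4\varepsilon^2}{\pi_w}\le\frac{128\,\delta^2\lambda}{d}\,w.\tag{7}$$

The random instance plants one uniformly chosen candidate in each group, independently across groups.

### 4.2 The Informed Scheduler

**Lemma 3.** *For every choice of planted candidates, $\gamma^\star\ge\lambda W+\delta G/128$.*

*Proof.* In each frame, consider those of the $G$ planted users whose buffer is at most 1. Serve as many as possible, up to $\lfloor W/\ell\rfloor$, with their planted actions. Spend the remaining budget as in (S2).

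No download is truncated. By (6), a planted service has expected QoE $\lambda w+\delta q(k)\mathbb ED$. The expected QoE over $h$ frames is therefore at least $\lambda Wh+\delta Z/2$, where $Z$ is the expected number of chunks that the planted users receive.

In each frame, one of two cases holds. In the first, at least $G/2$ planted users have buffer at least 2, and each of them plays a chunk. In the second, at least $\min\{G/2,W/(2\ell)\}$ planted users are served, each with $\mathbb ED\ge\lambda\ell/2$. By (3), the expected number of chunks they receive is then at least $\min\{G\lambda\ell,\lambda W\}/4\ge G/32$.

Buffers start empty, so no more chunks are played than received. Hence $2Z\ge hG/32$. Dividing by $h$ and letting $h\to\infty$ proves the lemma. □

### 4.3 The Learner

**Lemma 4.** *Averaged over the random instance, every learner has expected total QoE at most $\lambda WT+\delta GT/256$.*

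*Proof.* *Step 1: accounting at price $\lambda$.* Let $y$ be the conditional expected QoE of a user served at level $w$. Truncation can only lower $y$. By (S1), (5) and (6),

- $y\le\lambda w+\delta y$ for a planted candidate;
- $y\le\lambda w-\delta y$ for any other candidate;
- $y\le\lambda w$ for every remaining action.

Let $Y_i$ be the total QoE earned through candidate $i$. A user receives at most $T+B$ chunks, so $0\le Y_i\le2T$. Write $\theta$ for the planted candidate of a group. Summing the three inequalities over users and frames gives
$$\mathbb E[\text{total QoE}]\le\lambda WT+\delta\sum_{\text{groups}}\mathbb E\Big[Y_\theta-\sum_{i\ne\theta}Y_i\Big],\tag{8}$$
where the inner sum runs over the candidates of the group.

*Step 2: heavily served groups.* Put $U=1024\,WT/G$. For a given group, let $\mathcal E$ be the event that it receives at most $U$ units of resource in total. On every sample path, $\mathcal E$ fails for at most $G/1024$ groups. These groups contribute at most $GT/512$ to the sum in (8).

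*Step 3: symmetry.* Fix a group, and fix the planted candidates of all other groups. Define
$$f_i=\mathbb 1_{\mathcal E}\cdot\max\Big\{Y_i-\sum_{i'\ne i}Y_{i'},\,-2T\Big\}\in[-2T,2T].$$
On $\mathcal E$, the group's term in (8) is at most $f_\theta$. If some $f_i=a>0$, then $Y_{i'}-Y_i\le-a$ for every $i'\ne i$, and so $f_{i'}\le-a$. Since $I\ge2$, it follows that $\sum_if_i\le0$ on every path.

*Step 4: change of measure.* Stop the history as soon as the learner chooses an action that takes the group's total resource above $U$, before the outcome of that action is drawn. Each $f_i$ is a function of the stopped history. Let $\mathbb P_i$ be the law of this history when $i$ is planted, and let $\mathbb P_0$ be its law when nothing is planted in this group.

By the chain rule and (7), $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ is at most $128\delta^2\lambda/d$ times the $\mathbb P_0$-expected resource spent on $i$ before stopping. Hence
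$$\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le128\,\delta^2\lambda U/d.$$
Pinsker's inequality, Jensen's inequality and Step 3 now give
$$\frac1I\sum_i\mathbb E_if_i\le\frac1I\,\mathbb E_0\sum_if_i+4T\cdot8\delta\sqrt{\frac{\lambda U}{dI}}\le1024\,T\delta\sqrt{\frac{\lambda WT}{dIG}}=\frac T{512}.$$
Average over the other groups' candidates, sum over the $G$ groups, and add the contribution from Step 2. The sum in (8) is then at most $GT/256$. □

*Proof of Theorem 1.* By Lemmas 3 and 4, some instance has $\Delta(T)\ge\delta GT/256$. By (3) and (4),
$$\frac{\delta GT}{256}\ge2^{-28}\sqrt{d\cdot IG\cdot\lambda W\cdot T}\ge2^{-28}\sqrt{\frac{dNK\cdot\lambda\ell W\cdot T}{12}}\ge2^{-28}\sqrt{\frac{\Phi T}{96}}\ge2^{-32}\sqrt{\Phi T}.\qquad\square$$

## 5 A MATCHING REINFORCEMENT LEARNING SOLUTION

### 5.1 The Learning Algorithm: `Tail-UCB`

`QA-UCB` estimates a separate transition law for each state–action pair. `Tail-UCB` instead estimates the tails $p_e$, and pools observations from all states that have enough room. Let $c_e$ be the number of observations of $e$ so far, and let $\hat p_e$ be their mean (0 if there are none). Put $\iota=\log(2JT^2)$.

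**Algorithm 1** `Tail-UCB`

1. At the start of an epoch, set $\bar c_e=c_e$ for all $e$.
2. Among the models $\tilde p$ with $\bar c_e\big(\sqrt{\tilde p_e}-\sqrt{\hat p_e}\big)^2\le\iota$ for all $e$, choose one that maximizes $\gamma(\tilde p)$. If there is no such model, choose any model.
3. In frame $t$, play a joint action that is optimal for $\tilde p$ with $T-t+1$ frames remaining. Record the outcomes of all probes.
4. Start a new epoch after any frame in which some $c_e$ reaches $\max\{1,2\bar c_e\}$.

The maximum in line 2 exists by compactness and Lemma 2(a). Lines 2 and 3 plan over the joint state space, so the algorithm is not computationally efficient.

### 5.2 The Learning Regret

**Theorem 2.** *For every instance and every $T\ge\max\{2,B\}$,* `Tail-UCB` *satisfies*
$$\Delta(T)\le51\sqrt{\iota\,(1+\log M)\,\Phi T}+40\,NBJ\iota^2.$$

**Remark 2.** We have $\Phi\ge NKdM$, so $NBJ\le\sqrt{\Phi T/K}$ whenever $T\ge(NKMB)^3$. If also $N\ge4$ and $W\le NM/2$, Theorems 1 and 2 show that the minimax regret is $\tilde\Theta(\sqrt{\Phi T})$. The buffer size enters only the lower-order term.

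*Proof.* *Step 1: decomposition.* A coordinate can end at most $1+\log_2T\le\iota$ epochs, so there are at most $2J\iota$ epochs. Let $\tilde p^t$ be the model used in frame $t$, let $s_t$ be the joint state, and let $r_t$ be the QoE of that frame. Put
$$\Lambda_t=V^{\tilde p^t}_{T-t+1}(s_t)-V^{\tilde p^t}_{T-t}(s_{t+1}),\qquad \mathrm{err}_t=\sum_{e\text{ probed in frame }t}|\tilde p^t_e-p_e|.$$
The Bellman equation for $\tilde p^t$ and Lemma 2(b) give $\mathbb E[\Lambda_t-r_t]\le3\,\mathbb E\,\mathrm{err}_t$.

Within an epoch, the $\Lambda_t$ telescope. By Lemma 2(a), their sum is at least the sum of $\gamma(\tilde p^t)$ over the epoch, minus $2N(B+1)$. Therefore
$$\Delta(T)\le\mathbb E\sum_t\big(\gamma^\star-\gamma(\tilde p^t)+3\,\mathrm{err}_t\big)+4N(B+1)J\iota.\tag{9}$$

*Step 2: confidence.* Whether $e$ is probed is decided before $D$ is drawn. Its successive observations are therefore i.i.d. Bernoulli with mean $p_e$. By the Chernoff bound, the mean $\hat p$ of the first $c$ of them satisfies $c\,\mathrm{kl}(\hat p,p_e)\le\iota$, except with probability $2e^{-\iota}$. Let $\mathcal H$ be the event that this holds for all coordinates and all $c\le T$. Then $\mathbb P(\mathcal H^c)\le1/T$. Each summand in (9) is at most $5Nd$, so $\mathcal H^c$ contributes at most $5Nd$.

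Since $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$, on $\mathcal H$ the true model is always feasible in line 2. Hence $\gamma(\tilde p^t)\ge\gamma^\star$.

At the $i$-th observation of $e$ we have $i\le\max\{1,2\bar c_e\}$. On $\mathcal H$ this gives $|\sqrt{\tilde p_e^t}-\sqrt{p_e}|\le\sqrt{8\iota/i}$, a bound that is trivial when $\bar c_e=0$. Thus
$$|\tilde p^t_e-p_e|\le2\sqrt{8\iota p_e/i}+8\iota/i.\tag{10}$$
Let $z_e=p_e\,\mathbb Ec_e$, where $c_e$ is now the final count. Summing (10) over $i\le c_e$ and applying Jensen's inequality yields
$$\mathbb E\Big[\mathbb 1_{\mathcal H}\sum_t\mathrm{err}_t\Big]\le12\sqrt\iota\sum_e\sqrt{z_e}+8J\iota^2.\tag{11}$$

*Step 3: counting chunks.* The number $z_e$ is the expected number of probes of $e$ with outcome 1. A user who receives $X$ chunks in a frame produces exactly $X$ such outcomes. Write $w_e$ for the level in $e$. Playback and the budget then give two constraints:
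$$\sum_ez_e\le N(T+B)\le2NT,\qquad\sum_ew_ez_e\le dWT.\tag{12}$$
Also, $\sum_e1/w_e\le NKd(1+\log M)$. Applying the Cauchy–Schwarz inequality with each constraint,
$$\sum_e\sqrt{z_e}\le\min\Big\{\sqrt{2JNT},\ \sqrt{NKd(1+\log M)\,dWT}\Big\}\le\sqrt{2(1+\log M)\Phi T}.$$
Substituting into (11) and (9) proves the theorem. □

## 6 CONSEQUENCES FOR INDEX-AWARE LEARNING

### 6.1 The Prefactor of `QA-UCB`

Consider the range of Remark 2 with $Wd\le NM$. Up to logarithms, the ratio of (1) to the minimax regret is
$$\sqrt{WBKM}\,/\,d.$$
For bounded bursts, (1) can thus be improved by a factor of order $\sqrt{WBKM}$, and by no more. For large bursts the ratio can tend to zero. The next result shows that this is not caused by large per-frame rewards.

**Corollary 1.** *Let $K=M=W=1$, $N=d=B\ge4$ and $T\ge B^4$. For every learner there is an instance with $q_n\equiv0$ and $\beta_n=0$, and hence with per-user QoE in $[-1,0]$, on which $\Delta(T)\ge2^{-32}B^{3/2}\sqrt T$.*

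**Remark 3.** At $T=B^4$, expression (1) is $\tilde O(B\sqrt T)$ on these instances. So no algorithm satisfies (1) with an instance-independent constant. Any constant hidden in (1) must grow at least like $\sqrt B$, up to logarithms.

*Proof.* Take the instances of Theorem 1. Since $K=1$, user $n$ has a single quality value $q_n$. Replace it by quality 0 and rebuffering weight $\alpha_n=q_n$.

Over $h$ frames, a user's number of rebuffering events equals $h$, minus the chunks it receives, plus its final buffer $b_n$. The replacement therefore changes the total QoE by $-h\sum_nq_n-\sum_nq_nb_n$ on every path. So $\gamma^\star$ falls by exactly $\sum_nq_n$, and the regret does not decrease. □

### 6.2 The Value of Measuring Throughput

**Theorem 3.** *Suppose that the learner knows the chunk-size laws and observes $C_n(w)$ for every served user. If $N\ge4$, $M\le W\le NM/2$ and $T\ge(NKMB)^3$, the minimax regret is $\tilde\Theta(\sqrt{\Phi T/K})$.*

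*Proof.* For the lower bound, take the single-bitrate instances of Theorem 1 and make all $K$ bitrates identical. In these instances $C_n(w)=D$, and Theorem 1 already lets the learner see $D$.

For the upper bound, the learner draws its own chunk sizes and turns each observed throughput into a sample of $D$ for every bitrate. It runs `Tail-UCB` on these samples. Now $c_e$ counts the services of user $n$ at level $w$. The derivations of (9) and (10) are unchanged, with $i$ denoting this count.

The sum $\mathrm{err}_t$ still ranges over probed coordinates only, and each triple $(n,w,i)$ accounts for at most $d$ probes. Summing over all probes, we therefore have
$$\sum\frac1i\le NMd\,\iota,\qquad\sum\frac1{w_ei}\le Nd(1+\log M)\,\iota.$$
By (12), the same sums over probes satisfy $\mathbb E\sum p_e\le2NT$ and $\mathbb E\sum w_ep_e\le dWT$. The Cauchy–Schwarz inequality gives
$$\mathbb E\sum\sqrt{p_e/i}\le\sqrt{2\iota(1+\log M)\,\Phi T/K}.$$
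All other terms are $O(NBJ\iota^2)$, and Remark 2 completes the proof. □

### 6.3 Low Complexity Versus Sublinear Regret

`QA-UCB` solves only linear programs of polynomial size. The next observation shows that this efficiency is incompatible with competing against $\gamma^\star$. It uses the familiar link between periodic scheduling and bin packing [6].

**Proposition 1.** *Suppose that a learner runs in time polynomial in $N,K,M,W,B,T$. Suppose also that it has $\Delta(T)\le P\cdot T^{1-\epsilon}$ on all instances, for a fixed $\epsilon>0$ and a fixed polynomial $P$ in $N,K,M,W,B$. Then NP = RP.*

*Proof.* Deciding whether positive integers $a_1,\dots,a_N$ fit into $B$ bins of capacity $W$ is NP-complete, even with unary input [9]. Take $K=1$, $M=W$, $d=B$, $q_n\equiv0$, $\alpha_n=1$ and $\beta_n=0$. Let user $n$ have $D=B$ if $w\ge a_n$, and $D=0$ otherwise.

If a packing exists, serving the bins in rotation prevents all rebuffering after frame $B$, so $\gamma^\star=0$. If none exists, no $B$ consecutive frames can deliver chunks to every user. Some user then rebuffers in every frame.

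Run the learner for $T=\lceil(4P)^{1/\epsilon}\rceil$ frames, and accept if there are fewer than $T$ rebuffering events. Without a packing, this test never accepts. With a packing, the expected number of events is at most $T/4$, so the test accepts with probability at least $3/4$. □

## 7 CONCLUSION

We determined the minimax regret of the streaming model of [19] up to logarithmic factors, for $N\ge4$, $M\le W\le NM/2$ and $T\ge(NKMB)^3$. The rate is $\sqrt{NKd\min\{NM,Wd\}T}$ when chunks are counted. It is smaller by $\sqrt K$ when throughput is measured and chunk-size laws are known.

These are worst-case results, and the instances that force the factor $\sqrt K$ use closely spaced bitrates. We have not settled the rate for short horizons, for budgets above $NM/2$, or for a prescribed bitrate ladder.
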